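# Locally Worst-Case Systemic Risk Is PLS-Complete with Three Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider worst-case linear optimization (WCLO) over an $r$-dimensional ellipsoid of right-hand sides, and ask for a scenario that is only locally worst. We first show that this problem is in PLS and is solvable in polynomial time for $r\le2$. Second, we show that it is PLS-complete for every fixed $r\ge3$, even for the systemic risk of an acyclic Eisenberg–Noe network with nonnegative exposures. The same holds for finding a stationary scenario at least as severe as a given one, which is what successive convex optimization computes in the limit. The hard instances use binary-encoded numbers, and the net external assets of one bank can become negative. If losses are measured in money and one cycle is allowed, all external assets can be kept nonnegative.

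*Key words:* worst-case linear optimization; systemic risk; local search; successive convex optimization; computational complexity.

## 1. Introduction

A stress test searches a set of plausible shocks for one that causes a large loss. When the loss is the value of a linear optimization (LO) problem and the set is an ellipsoid, this leads to

$$(\mathrm{WCLO}_2)\qquad \max_{\|u\|\le1}f(u),\qquad f(u):=\min\{c^Tx: Ax\le Qu+b_0,\ x\ge0\},$$

where $\|\cdot\|$ is the Euclidean norm and $u\in\mathbb R^r$ is a vector of risk factors. A leading example is the worst-case systemic risk (WCSR) problem for the model of Eisenberg and Noe (2001). Here bank $i$ owes $L_{ij}\ge0$ to bank $j$, has total liability $p_i=\sum_jL_{ij}$, holds net external assets $\hat b_i+(Qu)_i$, and repays a fraction $x_i$ of its debt. The loss is

$$f(u)=\min\Big\{\sum_i(1-x_i):\ p_ix_i-\sum_jL_{ji}x_j\le\hat b_i+(Qu)_i,\ 0\le x_i\le1\ \ \forall i\Big\}.\tag{1}$$

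Luo et al. (2021) proved that $(\mathrm{WCLO}_2)$ is strongly NP-hard and gave a branch-and-bound method for small $r$. It relies on a local routine, successive convex optimization (SCO), which already found the global optimum in their WCSR experiments with $r=5$ and $r=10$. This suggests a question. *With only a few risk factors, is a locally worst-case shock easy to find?* We show that the answer is yes for two factors and, unless PLS = FP, no for three.

Earlier work on worst-case shocks concerns global optima. Hemenway and Khanna (2016) and Papp and Wattenhofer (2021) proved hardness when the number of shocked assets or banks grows with the input. Calafiore et al. (2026) studied worst-case losses over norm balls of price movements.

Local solutions have been studied for other classes of problems. For indefinite quadratic programs, finding a local minimizer is NP-hard (Ahmadi and Zhang 2022), and finding a Karush–Kuhn–Tucker (KKT) point is CLS-complete (Fearnley et al. 2024). Both results persist with two negative eigenvalues (arXiv:2612.28880). Kontogiannis et al. (2026) proved PLS-completeness for second-order stationary points in fixed dimension, with the objective supplied as a program. Our result concerns an explicit convex function on a three-dimensional ball, computed by debt contracts alone.

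Such functions are quite restricted. In an acyclic network of $n$ banks, each $1-x_i$ is convex in $u$, so each bank is solvent on a convex set. Hence $f$ has at most $2n+1$ affine pieces on any segment, and it cannot approximate a parabola there to exponential accuracy. Yet a hard instance needs exponentially long ascending ridges on the sphere. We build these from concave bumps at many scales, each scale repairing the dips left by the previous one. This one-sided approximation (Proposition 2) is the main new tool.

Several ingredients are borrowed. The grid encoding of local search follows Hubáček and Yogev (2017) and Fearnley et al. (2022). The first step of the approximation is a standard quadratic spline. Producing exponentially many facets by repeated halving is in the spirit of Ben-Tal and Nemirovski (2001). Our circuits are input convex networks in the sense of Amos et al. (2017).

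Section 2 defines the local problems and states the main results. Section 3 constructs a hard landscape in the plane, and Section 4 realizes it by a financial network. Section 5 lists open questions. The proofs are collected in the supplement that follows it.

## 2. The Complexity of the Local WCLO Model

All data are rational and encoded in binary. We assume throughout that $f$ is finite on the unit ball.

### 2.1. Local and Stationary Scenarios

Let $\mathcal C=\{y:A^Ty\le c,\ y\le0\}$. For $y\in\mathcal C$, define

$$\pi_y(u)=(Qu+b_0)^Ty,\qquad F(y)=\max_{\|u\|\le1}\pi_y(u)=\|Q^Ty\|+b_0^Ty.$$

By LO duality, $f$ is the maximum of the *pieces* $\pi_y$ over the vertices of $\mathcal C$. We call $y$ *active* at $u$ if $\pi_y(u)=f(u)$. A scenario $u$ is *stationary* if it maximizes some active piece over the ball. It is a local maximizer of $f$ on the ball exactly when it maximizes the piece of every active vertex. We consider two problems.

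* **LOCAL.** Find a local maximizer of $f$ on the ball.
* **ASCENT.** Given a rational $u^0$ in the ball, find a stationary $u$ with $f(u)\ge f(u^0)$.

In both, the output is a nonzero rational vector $d$ representing $u=d/\|d\|$.

ASCENT is the task that SCO performs. For bounded $\mathcal C$, the SCO values are nondecreasing, and every accumulation point $\bar y$ with $Q^T\bar y\ne0$ is a KKT point (Luo et al. 2021, Lemma 4 and Theorem 2). The KKT conditions say that $\bar y$ is active at $Q^T\bar y/\|Q^T\bar y\|$. Thus, when started from a point active at $u^0$, SCO solves ASCENT in the limit.

PLS is the class of search problems reducible to local search with polynomial-time objective and improvement routines (Johnson et al. 1988).

**Proposition 1.** *LOCAL and ASCENT belong to PLS, even when $r$ is part of the input.*

### 2.2. The Model with $r\le2$

For a vertex $y$, let $u_y=Q^Ty/\|Q^Ty\|$, or the first unit vector if $Q^Ty=0$. For vertices $y,y',y''$, the differences

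$$\pi_{y'}(u_y)-\pi_{y''}(u_y)\qquad\text{and}\qquad F(y')-F(y'')$$

involve at most two square roots of rationals of polynomial size. We can therefore compute $\delta\in(0,1)$, of polynomial size, such that every nonzero difference is at least $\delta$ in absolute value and $\|Q^Ty\|\le1/\delta$ for all vertices $y$.

For $r=1$ it suffices to compare $f(1)$ with $f(-1)$. For $r=2$ we use a bracketing search.

**Algorithm 1.**

**Step 0.** Take a rational unit vector with value at least $f(u^0)$: either $u^0$ itself, or the better endpoint of the chord through $(1,0)$ and $u^0$. Among this vector and its rotations by right angles, let $u^1$ have the largest value. Let $u^2$ be a unit vector orthogonal to $u^1$. Set $u(t)=\big((1-t^2)u^1+2tu^2\big)/(1+t^2)$, $t=0$ and $h=1$.

**Step 1.** While $h\ge\delta^2/4$, halve $h$ and replace $t$ by whichever of $t-h,t,t+h$ maximizes $f(u(\cdot))$.

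**Step 2.** Compute a vertex $y$ active at $u(t)$. Output $Q^Ty$ if it is nonzero, and $u(t)$ otherwise.

**Theorem 1.** *For $r\le2$, LOCAL and ASCENT are solvable in polynomial time.*

### 2.3. The Model with $r\ge3$

Our main result is the following.

**Theorem 2.** *For every fixed $r\ge3$, LOCAL and ASCENT are PLS-complete. Both are PLS-hard for WCSR instances with $\hat b\ge0$ and $Q\ge0$ that are feasible for every $u$ in the ball, in each of the following settings.*

*(a) The loss is (1), the network is acyclic, and all banks but one have nonnegative external assets throughout the ball.*

*(b) The loss is the monetary shortfall $\sum_ip_i(1-x_i)$, the network has a single directed cycle, of length two, and all banks have nonnegative external assets throughout the ball.*

*Hardness persists if one asks only for a point within distance $\tau$ of a solution, with $\tau$ given in binary.*

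Setting (a) lies within the WCSR model of Luo et al. (2021), which permits negative net assets as long as (1) is feasible. Setting (b) uses the classical assumption of nonnegative assets.

## 3. A Landscape without Spurious Peaks

A *bump* with center $a$, radius $R>0$ and weight $\lambda>0$ is the function $\lambda(R^2-\|\xi-a\|^2)_+$, on the line or in the plane. In this section we construct a sum of bumps whose peaks all solve a given local search problem.

### 3.1. One-Sided Approximation by Bumps

A chain of bumps has a dip wherever one bump ends. We need to remove the dips while gaining almost no height. Define

$$B(t)=(1-t^2)_+,\qquad \Lambda(t)=(1-|t|)_+,\qquad V=-\Lambda^2.$$

Let $U$ be the continuous function with $U(0)=0$ and $U'=\mathbf 1_{(-2,97)}$. We think of $V$ as a dip and of $U$ as a ramp. Let $(\nu_{-2},\dots,\nu_2)=(1,1,3,1,1)$, with $\nu_l=0$ otherwise.

**Lemma 1.** *There is a fixed finite sum $W$ of bumps, with rational data, radius 1 and support in $[-6,291]$, with the following property. For $\varepsilon\ge0$, put $H_\varepsilon(t)=4B(t/2)+2B(t)+\varepsilon W(t)$. Then*

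$$9(V+\varepsilon U)(t/3)+H_\varepsilon(t)-\sum_l\nu_l\,(V+1.1\,\varepsilon U)(t-l)$$

*is nondecreasing in $t$.*

Adding $H_\varepsilon$ thus replaces one dip by five narrower ones and raises the ratio of ramp to dip by ten percent. Once this ratio reaches 2, the ramp overcomes the dip.

Let $\varphi:\mathbb R\to[0,2]$ be continuous, piecewise quadratic and compactly supported, with $\varphi(t)-2t^2$ concave. Given $\rho>0$ and an integer $K\ge1$, set

$$\rho_k=3^{-k}\rho,\qquad \varepsilon_k=2(1.1)^{k-K},\qquad \varphi_i=\varphi((i-2)\rho),$$

$$\mu_0(i)=\tfrac14(\varphi_{i-1}+\varphi_{i+1}),\qquad \mu_{k+1}(j)=\tfrac19\sum_i\nu_{j-3i}\,\mu_k(i).\tag{2}$$

Define

$$\psi(t)=\frac12\sum_i\varphi_iB(t/\rho-i)+\frac19\sum_{k=0}^{K-1}\sum_i\mu_k(i)H_{\varepsilon_k}(t/\rho_{k+1}-3i).\tag{3}$$

**Proposition 2.** *The function $\psi$ is a finite sum of bumps of radius at most $\rho$, each lying within distance $101\rho$ of the support of $\varphi$. Except at finitely many points,*

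$$\psi'\ge\varphi'-16\rho-200(1.1)^{-K}/\rho.$$

Exponentially small error therefore needs only polynomially many scales.

### 3.2. Embedding Local Max-Cut

Given a graph on $n$ vertices with positive integer edge weights, it is PLS-complete to find a cut that no single vertex move improves (Schäffer and Yannakakis 1991). Identify a cut with an integer $s\in[0,2^n)$, and call $2^n\,\mathrm{weight}(s)+s$ its *code*. For a code $i$, let $\mathrm{next}(i)$ be the code after the first improving move, or $i$ if there is none. Let $N$ be an integer exceeding all codes, and define

$$P=\{(i,j)\in\mathbb Z^2: i\text{ is a code},\ 0\le j\le i\}\ \cup\ \{(i,j)\in\mathbb Z^2: j\text{ is a code},\ j\le i\le\mathrm{next}(j)\}.$$

Draw an edge from $v\in P$ to its upper neighbor if that lies in $P$, and otherwise to its right neighbor if that lies in $P$. Call $v$ *terminal* if no edge leaves it.

**Lemma 2.** *The set $P$ contains the origin, and membership in $P$ is decidable in logarithmic space. Every terminal point has the form $(i,i)$, where $i$ is the code of a locally optimal cut.*

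Set

$$\sigma=\frac1{32N},\qquad \rho=\frac\sigma{256},\qquad \chi=1+\frac{6\sigma}{(1-\sigma)^2},\qquad h_v=1+14\sigma(v_1+v_2).$$

Then $\chi\le1+7\sigma$ and $1\le h_v\le2$ on $P$. Define

$$\varphi(t)=\begin{cases}(t+\sigma)^2,&-\sigma\le t\le1,\\ 1+\sigma^2+2\sigma t,&1\le t\le2,\\ \chi(3-\sigma-t)^2,&2\le t\le3-\sigma,\\0,&\text{otherwise.}\end{cases}$$

This function is continuous, its derivative jumps only downward, and $\varphi''\le4$ on each piece. Proposition 2 thus applies. Take the least $K$ with $200(1.1)^{-K}/\rho\le\sigma/16$, so that $\psi'\ge\varphi'-\sigma/8$.

The *landscape* consists of the following planar bumps, written as (center, radius, weight):

* a *node bump* $(3v,1,h_v)$ for every $v\in P$;
* an *edge bump* $(3v+ad,R,h_v\lambda)$ for every edge leaving $v$ in a unit direction $d$ and every bump $(a,R,\lambda)$ of $\psi$.

List them as $(a_i,R_i,\lambda_i)$. Compute an integer $D\ge20$, of polynomial size, such that $\rho$ and all these data are multiples of $1/D$, $\|a_i\|\le D$, and $\sum_i\lambda_i\le D$. Any positive integer multiple of $D$ has the same properties.

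The next result says that the landscape has no approximate stationary point of positive height except at terminal nodes.

**Proposition 3.** *Let $\kappa_i\in[0,1]$ be not all zero, and let $\bar a=\sum_i\kappa_i\lambda_ia_i/\sum_i\kappa_i\lambda_i$. Suppose that*

$$\kappa_i>0\ \Rightarrow\ \|\bar a-a_i\|\le R_i+D^{-3},\qquad \kappa_i<1\ \Rightarrow\ \|\bar a-a_i\|\ge R_i-D^{-3}.$$

*Then $\bar a=3v$ for a terminal point $v$.*

## 4. Realization by a Financial Network

### 4.1. Monotone Circuits

Let $\Omega=\{(\xi,\zeta)\in\mathbb R^2\times\mathbb R:\zeta\ge\|\xi\|^2\}$. For $a\in\mathbb R^2$, define

$$s_a=\zeta-2a^T\xi+\|a\|^2,\qquad \mathrm{cap}_{a,R}=(R^2-s_a)_+,\qquad G=\sum_i\lambda_i\,\mathrm{cap}_{a_i,R_i}.$$

On $\Omega$ we have $s_a\ge\|\xi-a\|^2$ and $0\le G\le D$. The function $G$ is convex on $\mathbb R^3$ and equals the landscape on the boundary of $\Omega$.

A *monotone circuit* is a list $g_1,\dots,g_M$ of functions of $(\xi,\zeta)$. Each is either a *source* $\mathrm{cap}_{a,R}$, or a *gate* $(\sum_{j<i}w_{ji}g_j-\theta_i)_+$ with rational $w_{ji},\theta_i\ge0$. The output is $g_M$.

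A *branching program* of length $T$ has layers of states numbered $0,\dots,T$. Each state before the last layer reads one input bit and moves accordingly to a state of the next layer.

**Lemma 3.** *Let $a\in\mathbb Q^2$, and let $0<R\le\Delta$ be rational. Suppose that a branching program reads the binary digits of $q\in\{0,\dots,2^k-1\}^2$ and accepts the set $S$. In time polynomial in $k$ and the size of these data, one can construct a monotone circuit whose output on $\Omega$ is $\sum_{q\in S}\mathrm{cap}_{a+\Delta q,R}$.*

**Proposition 4.** *From the Max-Cut instance one can construct in polynomial time a monotone circuit whose output on $\Omega$ is $G$.*

Rescale the functions $g_i$ in order, so that each source is $(1-s_a/R^2)_+$ and each gate has $\sum_jw_{ji}\le1$. Then $0\le g_i\le1$ and $g_M=\gamma G$ on $\Omega$, for a rational $\gamma>0$ of polynomial size. Replace $D$ by a multiple such that $\|a\|,R\le D$ for every source and $\sum_ig_i$ is $D$-Lipschitz.

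### 4.2. From the Plane to the Ball

Take the orthonormal basis

$$\omega_0=-\tfrac13(1,2,2),\qquad \omega_1=\tfrac13(2,1,-2),\qquad \omega_2=\tfrac13(2,-2,1).$$

Let $\beta=D^{-8}$ and $0<\tau\le\beta$. We use the coordinates

$$\xi=\tau^{-1}(\omega_1^Tu,\ \omega_2^Tu),\qquad \zeta=2\tau^{-2}(1-\omega_0^Tu).$$

They map the unit ball into $\Omega$, because $1-t^2\le2(1-t)$ for $t=\omega_0^Tu$.

**Lemma 4.** *Suppose that $f$ has the following two properties on the ball.*

*(i) Where $\zeta<5D^2$, we have $f=c_0+c_1(G-\beta\zeta+\eta)$. Here $c_0$ and $c_1>0$ are constants, and $\eta$ is a convex $\beta^2$-Lipschitz function of $(\xi,\zeta)\in\mathbb R^3$.*

*(ii) Where $\zeta>4D^2$, $f$ is a strictly decreasing function of $\zeta$.*

*If $u$ is a local maximizer, or is stationary with $f(u)\ge f(\omega_0)$, then $\|\xi(u)-3v\|\le1/4$ for a terminal point $v$.*

### 4.3. The Network

Put $\alpha=\tau^2/(2\beta\gamma)$, and choose a rational $\tau\le\beta$, of polynomial size, with $2D(\alpha D+\tau^2)\le\beta^2$. Let $\Gamma=1/(2D\alpha\gamma)$. For setting (a) we use the following banks.

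| Bank | Claims on other banks | External assets |
|---|---|---|
| source $i$ | none | $p_i(1-\alpha+\alpha s_a/R^2)$ |
| gate $i$ | $L_{ji}=w_{ji}p_i$ for $j<i$ | $p_i(1+\alpha\theta_i-\sum_jw_{ji})$ |
| $\circ$ | none | $p_\circ(1-\omega_0^Tu)/2$ |
| $*$ | $L_{M*}=\Gamma$ | $1/2-\Gamma\omega_0^Tu$ |

Each of these banks also owes 1 to a sink, which has no liabilities and no external assets. The totals $p_j=\sum_iL_{ji}$ are computed in reverse order, starting from $p_*=1$.

For setting (b), replace bank $*$ by two banks $\mathsf A$ and $\mathsf B$ without external assets, with

$$L_{M\mathsf A}=\tfrac13,\quad L_{\circ\mathsf A}=\tfrac23,\quad L_{\mathsf{AB}}=\Gamma',\quad L_{\mathsf{BA}}=\Gamma'-1,\quad L_{\mathsf B,\mathrm{sink}}=1,$$

where $\Gamma'>1$ is large. Bank $\mathsf A$ owes nothing to the sink.

**Proposition 5.** *For a suitable $\Gamma'$, both networks can be constructed in polynomial time and satisfy the restrictions in Theorem 2. Their losses satisfy (i) and (ii) of Lemma 4.*

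Theorem 2 follows from Propositions 1 and 5 and Lemmas 2 and 4.

## 5. Conclusions

We have shown that three risk factors are the threshold at which finding a locally worst-case scenario passes from polynomial time to PLS-completeness, and that Eisenberg–Noe networks already attain this hardness. Unless PLS = FP, neither SCO nor any other method can always return, in polynomial time, a stationary scenario at least as severe as its starting point.

The hard networks use numbers of exponentially different magnitudes, so the result is compatible with good performance on random instances. Two cases remain open for WCSR with three factors. One is to find an arbitrary stationary scenario, with no requirement on its value. The other is the local problem for the loss (1) when all external assets stay nonnegative.

## Supplemental Material: Proofs

**Proof of Proposition 1.** We run local search over the vertices $y$ with $F(y)\ge f(u^0)$, starting from one active at $u^0$. For LOCAL, take $u^0=0$. An integer within 1 of $4F(y)/\delta$ serves as the objective. It suffices to show that, in polynomial time, we can either find a vertex with larger $F$ or conclude that $u=u_y$ is a local maximizer.

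Let $t=\delta^2/(4r)$, and let $v_k$ be the projection of the $k$-th unit vector onto $u^\perp$. Round the $2r$ points $(1-t^2)u\pm tv_k$ to rational test points, with error at most $t^2\delta^2/4$. These lie in the ball and within $2t$ of $u$. Compute an active vertex at each of them.

Suppose that some vertex $y'$ has $\pi_{y'}(u)\ge F(y)$ and $F(y')>F(y)$. We claim that $\pi_{y'}>F(y)$ at some test point, so that the vertex computed there improves on $y$.

If $\pi_{y'}(u)>F(y)$, the gap is at least $\delta$, and every test point works. Otherwise write $Q^Ty'=\lambda u+g$ with $g\perp u$. Then $\|Q^Ty'\|-\lambda\ge\delta$. Before rounding, the best test point increases $\pi_{y'}$ by at least

$$t\|g\|/r-t^2\lambda=t^2(4\|g\|/\delta^2-\lambda).$$

If $\lambda\ge0$, then $\|g\|\ge\delta$ and $\lambda\le1/\delta$. If $\lambda<0$, then $\|g\|+2|\lambda|\ge\delta$. In both cases the increase is at least $t^2\delta/2$, while rounding costs at most $t^2\delta/4$. This proves the claim.

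If no improvement is found, then every vertex $y'$ active at $u$ satisfies $F(y')\le F(y)\le\pi_{y'}(u)$. Hence $u$ is a local maximizer, with $f(u)=F(y)\ge f(u^0)$. ∎

**Proof of Theorem 1.** Algorithm 1 solves polynomially many LO problems of polynomial size. It maintains $f(u(t))\ge f(u(t\pm h))$ and $f(u(t))\ge f(u^0)$. Hence $f$ attains its maximum over the final arc $u([t-h,t+h])$ at an interior point $u^*$. Every piece active at $u^*$ has a local maximum on the circle there, so its gradient is a nonnegative multiple of $u^*$. Thus $u^*$ is a local maximizer on the disc.

If a constant piece is active at $u^*$, then $f(u(t))\ge f(u^*)$, and we may take $u^*=u(t)$. Otherwise $u^*=u_{y^*}$ for a vertex $y^*$ active there. Since $\|u(t)-u^*\|<\delta^2/2$, the vertex $y$ of Step 2 satisfies $\pi_y(u^*)>\pi_{y^*}(u^*)-\delta$, so it is active at $u^*$. In either case, a nonzero $Q^Ty$ represents $u^*$. If $Q^Ty=0$, we are in the first case, and $u(t)$ is a solution. ∎

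**Proof of Lemma 1.** We have the identity

$$9V(t/3)+4B(t/2)+2B(t)=\sum_l\nu_lV(t-l).$$

Indeed, both sides are even and vanish for $t\ge3$. On $[0,1]$, $[1,2]$ and $[2,3]$, both equal $-3+6t-4t^2$, $-5+6t-2t^2$ and $-(3-t)^2$, respectively.

Since $\sum_l\nu_l=7$, it remains to find $W$ with

$$3\cdot\mathbf 1_{(-6,291)}+W'\ge7.7\cdot\mathbf 1_{(-4,99)}\tag{4}$$

except at finitely many points. Let $\Theta$ be the tent function supported on $[-5,290]$ with peak $\Theta(100)=525$. Its slopes are $5$ and $-525/190>-2.8$. Put

$$W(t)=\tfrac34\,2^{-14}\sum_{j\in\mathbb Z}\Theta(2^{-14}j)\,B(t-2^{-14}j).$$

Then $W$ is supported in $[-6,291]$, and $W'(t)$ is a Riemann sum for

$$\tfrac34\int\Theta(\xi)B'(t-\xi)\,d\xi=\tfrac34\int\Theta'(\xi)B(t-\xi)\,d\xi.$$

As $\int B=4/3$, this is a weighted average of $\Theta'$ over $[t-1,t+1]$. It equals 5 on $(-4,99)$ and is at least $-2.8$ everywhere.

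The integrand on the left has total variation at most $\frac34(525\cdot8+2\cdot10)=3165$. The Riemann sum therefore has error at most $3165\cdot2^{-14}<0.2$. Hence $W'\ge4.8$ on $(-4,99)$ and $W'\ge-3$ elsewhere, which gives (4). ∎

**Proof of Proposition 2.** If $\mu_0(i)\ne0$, then $i\rho$ is within $3\rho$ of the support of $\varphi$. The recursion (2) moves these points by at most $\sum_k2\rho_{k+1}\le\rho$. Each copy of $H_{\varepsilon_k}$ extends at most $291\rho_{k+1}\le97\rho$ further. This proves the claim on supports, and the claim on radii is immediate.

Let $S(t)=\frac12B(t)-\frac14V(t-1)-\frac14V(t+1)$. Direct computation gives $S'(t)=\frac12\Lambda(t+1)-\frac12\Lambda(t-1)$. The first sum in (3), with its factor $\frac12$, equals

$$\tilde\varphi(t)+\sum_i\mu_0(i)V(t/\rho-i),\qquad\text{where }\ \tilde\varphi(t)=\sum_i\varphi_iS(t/\rho-i).$$

Moreover,

$$\tilde\varphi'(t)=\sum_i\Lambda(t/\rho-i)\,\frac{\varphi_{i+1}-\varphi_{i-1}}{2\rho}.$$

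This is a weighted average of $\varphi'$ over $[t-4\rho,t]$. Concavity of $\varphi(t)-2t^2$ gives $\tilde\varphi'\ge\varphi'-16\rho$.

Define $E_k(t)=\sum_i\mu_k(i)(V+\varepsilon_kU)(t/\rho_k-i)$, and let $\Psi_k$ be the part of (3) with index $k$, including the factor $\frac19$. By Lemma 1 and (2), $E_k+\Psi_k-E_{k+1}$ is nondecreasing. So is $E_K$, because $\varepsilon_K=2$ and $V'\ge-2U'$. Summing, $E_0+\sum_k\Psi_k$ is nondecreasing. Finally,

$$\psi=\tilde\varphi+\Big(E_0+\sum_k\Psi_k\Big)-\varepsilon_0\sum_i\mu_0(i)U(t/\rho-i).$$

The last sum has derivative at most $100/\rho$, since $\mu_0\le1$. ∎

**Proof of Lemma 2.** The empty cut has code 0. Membership in $P$ needs only iterated additions, comparisons and a loop over the vertices, all of which can be done in logarithmic space.

Let $(i,j)$ be terminal. If $i$ is not a code, then $j$ is a code and $j<i<\mathrm{next}(j)$, so $(i+1,j)\in P$, a contradiction. Thus $i$ is a code. Since $(i,j+1)\notin P$, we have $j=i$. Since $(i+1,i)\notin P$, we have $\mathrm{next}(i)=i$. ∎

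**Proof of Proposition 3.** For an edge leaving $v$, measure the coordinate $t$ along the edge from $3v$. Its *strip* is the set of points within $2\rho$ of its line with

$$-\sigma-110\rho\le t\le3-\sigma+110\rho.$$

The strip contains $3v$. It also contains the discs of the edge's bumps, even after their radii are increased by $D^{-3}$. It stops $146\rho$ short of the next node. Hence a horizontal strip and a vertical strip could meet only if both edges left the same node, which is impossible.

Suppose that $\bar a$ lies in a strip, with line $\ell$. Every bump with $\kappa_i>0$ then belongs to a node on $\ell$ or an edge along $\ell$. In particular, $\bar a\in\ell$. Let $g$ be the restriction to $\ell$ of the sum of all bumps belonging to such nodes and edges. We claim that, except at finitely many points,

$$g'\ge\sigma/2\quad\text{on }J=(-3\sigma/2,\ 3-\sigma/2).\tag{5}$$

Let $g_0$ be obtained from $g$ by replacing each copy of $\psi$ with the corresponding copy of $\varphi$. These copies have supports with disjoint interiors. On the support belonging to an edge from $w$ to $w'$, in that edge's coordinate,

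$$g_0'=2\sigma h_w\ \text{ on }(-\sigma,2),\qquad g_0'=2h_{w'}(3-t)-2\chi h_w(3-\sigma-t)\ge2\sigma\ \text{ on }(2,3-\sigma).$$

The inequality uses $h_{w'}=h_w+14\sigma\ge\chi h_w$. Any other point of $J$ precedes a node by a distance between $\sigma/2$ and $3\sigma/2$, so $g_0'\ge\sigma$ there. At most two copies of $\psi-\varphi$ affect any point, and each changes the slope by at least $-2\cdot\sigma/8$. This proves (5).

Identify $\ell$ with $\mathbb R$. Let $t^*$ be the multiple of $1/D$ within $D^{-3}$ of $\bar a$ if there is one, and let $t^*=\bar a$ otherwise. Then $t^*\in J$. All endpoints $a_i\pm R_i$ are multiples of $1/D$. Hence, for the bumps in $g$,

$$\kappa_i>0\Rightarrow|t^*-a_i|\le R_i,\qquad \kappa_i<1\Rightarrow|t^*-a_i|\ge R_i.$$

The quadratic $\sum_i\kappa_i\lambda_i(R_i^2-(t-a_i)^2)$ therefore lies below $g$ and touches it at $t^*$. Its slope there is at least the left derivative of $g$, which is at least $\sigma/2\ge128/D$. But this slope equals $2(\bar a-t^*)\sum_i\kappa_i\lambda_i\le2D^{-2}$, a contradiction.

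Thus $\bar a$ lies in no strip. The enlarged node discs are disjoint, so exactly one node bump has $\kappa_i>0$, and $\bar a=3v$ is its center. As $3v$ lies in no strip, $v$ is terminal. ∎

**Proof of Lemma 3.** If $\alpha_1,\alpha_2\le b$ with $b>0$, and $\theta\ge b/2$, then

$$\big(\tfrac12(\alpha_1)_++\tfrac12(\alpha_2)_+-\theta\big)_+=\big(\tfrac12\alpha_1+\tfrac12\alpha_2-\theta\big)_+.\tag{6}$$

Indeed, both sides vanish if either $\alpha_1$ or $\alpha_2$ is negative. Nonnegative combinations are gates with threshold zero.

*Reading one digit.* Let $\ell_j=2^{k-j}\Delta$. For $I\subseteq\{0,\dots,2^j-1\}^2$ and $e\in\{0,1\}^2$, define

$$Z_j(I,e)=\sum_{q\in I}\mathrm{cap}_{a+\ell_j(q+e),\,2\ell_j}.$$

Suppose that $I$ lies in one residue class modulo 8. Then at each point of $\Omega$ at most one $q$ contributes to these four sums. For any centers $a',a''$,

$$\tfrac12(s_{a'}+s_{a''})=s_{(a'+a'')/2}+\tfrac14\|a'-a''\|^2.$$

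Applying (6) with $b=4\ell_j^2$ gives, for $d\in\{0,1\}^2$,

$$Z_{j+1}(2I+d,e)=\Big(\tfrac12Z_j(I,d)+\tfrac12Z_j(I,e)-\ell_j^2\big(3-\tfrac14\|d-e\|^2\big)\Big)_+.\tag{7}$$

Now prescribe at most one binary digit of $q$, and let $I_j$ be the set of length-$j$ prefixes of the admissible $q$. Each residue class of $I_{j+1}$ is a disjoint union of sets $2I+d$, where $I$ is a residue class of $I_j$. Starting from four sources at $j=0$, formula (7) thus computes $Z_k(I,0)$ for every residue class $I$ of $I_k$, using $O(k)$ gates.

*Running the program.* Fix a residue class modulo 8, to which all the following sums are restricted. Put $n_q=s_{a+\Delta q}/(4\Delta^2)\ge0$. We have computed the sum of $(1-n_q)_+$ over all $q$. We have also computed its partial sum $X$ over those $q$ having any one prescribed digit.

For a state in layer $t$, let $Y$ be the sum of $(1-(t+1)n_q)_+$ over the $q$ that reach it. By (6), $(Y+X-1)_+$ is the sum of $(1-(t+2)n_q)_+$ over the $q$ that reach this state and have the prescribed digit. Different transitions are taken by disjoint sets of $q$, so adding these gates gives the functions $Y$ of the next layer.

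The accepting states give a positive multiple of the sum of caps of squared radius $4\Delta^2/(T+1)$ at the accepted points. At most one of these caps is positive at a time. If $R^2\le4\Delta^2/(T+1)$, one further gate therefore reduces the radius to $R$. We then sum over the 64 residue classes.

*Removing the restriction on $R$.* Let $m$ be the least power of two with $m^2\ge T+1$. Fix the last $\log_2m$ digits of both coordinates in all $m^2$ ways, and apply the construction to each sublattice of spacing $m\Delta$. If $m>2^k$, there are fewer than $m^2$ caps, and we use one source for each. ∎

**Proof of Proposition 4.** Group the bumps by type. The node bumps form one type, and the first sum in (3) gives one type for each edge direction. Each remaining type is specified by a direction, a level $k$, and one of the constantly many summands of $H_{\varepsilon_k}$. There are polynomially many types.

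Within a type, all radii agree. The centers lie on a translate of $3\mathbb Z^2$, $\rho\mathbb Z^2$ or $\rho_k\mathbb Z^2$, respectively, and the radius is at most the lattice spacing. Here we use that $1/\rho$ is an integer.

We claim that $D$ times the total weight at a lattice point is computable in logarithmic space from the point's index, the graph, and precomputed constants. At most two edges contribute, and they are located by integer division and Lemma 2. Apart from a constant number of arithmetic operations and comparisons, we need only $\mu_k(i)$.

By (2), the column $(\mu_{k+1}(j),\mu_{k+1}(j+1))$ is obtained from $(\mu_k(i),\mu_k(i+1))$, where $i=\lfloor j/3\rfloor$, by applying one ninth of

$$\begin{pmatrix}3&0\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&1\\0&3\end{pmatrix}$$

for $j\equiv0,1,2\pmod3$, respectively. We thus need a product of these matrices selected by ternary digits. It can be computed in logarithmic space modulo any prime of logarithmic length. Integer multiplication, division, and conversion from residues modulo such primes to binary are all computable in logarithmic space (Chiu et al. 2001, Hesse et al. 2002). This proves the claim.

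Fix the graph and the constants. For each type and each binary digit of the weight, the configurations of this computation form a branching program, constructible in polynomial time. Apply Lemma 3 to each program, and add the outputs with the corresponding powers of two divided by $D$. ∎

**Proof of Lemma 4.** At $\omega_0$ we have $(\xi,\zeta)=0$ and $G\ge1$. At a point with $\zeta<5D^2$ and $G=0$, property (i) therefore gives $f<f(\omega_0)$. Since $G=0$ whenever $\zeta>4D^2$, property (ii) extends this inequality to all points with $\zeta>4D^2$. Property (ii) also excludes local maximizers there. Thus $\zeta(u)\le4D^2$ in both cases of the lemma, and $G(u)>0$ in the stationary case.

Let $\Phi$ be the convex function on $\mathbb R^3$ given by the formula in (i). Each subgradient of $\Phi$ is the gradient of

$$c_1\Big(-\sum_i\kappa_i\lambda_is_{a_i}-\beta\zeta+\eta_1^T\xi+\eta_0\zeta\Big).$$

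Here $\|(\eta_1,\eta_0)\|\le\beta^2$ and $\kappa_i\in[0,1]$, with $\kappa_i=1$ if $s_{a_i}<R_i^2$ and $\kappa_i=0$ if $s_{a_i}>R_i^2$. In the variable $u$, this gradient is a positive multiple of $\omega_0+\tau a'_1\omega_1+\tau a'_2\omega_2$, where

$$a'=\frac{\sum_i\kappa_i\lambda_ia_i+\eta_1/2}{\sum_i\kappa_i\lambda_i+\beta-\eta_0}.$$

If $u$ is a local maximizer, every subgradient is a positive multiple of $u$, and $\|u\|=1$. We choose one with all $\kappa_i\in\{0,1\}$.

If $u$ is stationary, with active piece $\pi_y$, then $u$ locally minimizes $\Phi-\pi_y$ on the ball and maximizes $\pi_y$ there. Hence some subgradient lies in the linear span of the normal cone at $u$. The subgradient and $u$ both have positive $\omega_0$-components. So again $\|u\|=1$, and the subgradient is a positive multiple of $u$. Some $\kappa_i$ equals 1, because $G(u)>0$.

In both cases,

$$\xi=\frac{a'}{\sqrt{1+\tau^2\|a'\|^2}},\qquad \zeta=\frac2{\tau^2}\Big(1-\frac1{\sqrt{1+\tau^2\|a'\|^2}}\Big).$$

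Define $\bar a$ as in Proposition 3, with $\bar a=0$ if all $\kappa_i$ vanish. If some $\kappa_i=1$, then $\sum_i\kappa_i\lambda_i\ge1/D$, and

$$\|a'-\bar a\|\le D(\beta^2+2\beta D)\le3\beta D^2.$$

If all $\kappa_i$ vanish, then $\|a'\|\le\beta$, so the same bound holds. In particular, $\|a'\|\le2D$. It follows that

$$\|\xi-a'\|\le\tau^2\|a'\|^3\le\beta,\qquad \big|\zeta-\|a'\|^2\big|\le\tau^2\|a'\|^4\le\beta.$$

Therefore $\|\xi-\bar a\|\le4\beta D^2$ and, for every $i$,

$$\big|s_{a_i}-\|\bar a-a_i\|^2\big|\le18\beta D^3\le D^{-4}.$$

If all $\kappa_i$ vanished, this would give $s_0<1$, forcing $\kappa_i=1$ for the node bump at the origin. So they do not all vanish. Since $R_i\ge1/D$, the hypotheses of Proposition 3 hold, and $\bar a=3v$ with $v$ terminal. ∎

**Proof of Proposition 5.** Each $p_j$ is obtained from products of weights along paths, so all numbers have polynomial size.

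The external assets are affine in $u$, and they are nonnegative on the ball for every bank except $*$. All are nonnegative at $u=0$, so $\hat b\ge0$. Each nonzero row of $Q$ is a positive multiple of $-\omega_0$ or of $-(\omega_0+\tau a_1\omega_1+\tau a_2\omega_2)$, where $a$ is the center of a source. Since $\tau\|a\|<1/3$, we have $Q\ge0$.

Put $z_i=1-x_i$, and let $b_i(u)$ denote the external assets. The constraint of a bank with $p_i>0$ reads

$$p_iz_i\ge\sum_jL_{ji}z_j+p_i-\sum_jL_{ji}-b_i(u).$$

In setting (a), induction along the network shows that the least nonnegative solution is $z_{\rm sink}=0$ and

$$z_i=\alpha g_i,\qquad z_\circ=1-\frac{\tau^2\zeta}4,\qquad z_*=\Big(\frac12+\frac{G-\beta\zeta}{2D}\Big)_+.$$

These values lie in $[0,1]$, so they are feasible and optimal. For $\zeta<5D^2$ the last expression is positive. Property (i) then holds with $c_1=1/(2D)$ and

$$\eta=2D\Big(\alpha\sum_ig_i-\frac{\tau^2\zeta}4\Big),$$

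which is $\beta^2$-Lipschitz by the choice of $\tau$.

For $\zeta>4D^2$, every source has $s_a\ge(\sqrt\zeta-\|a\|)^2>R^2$. All $g_i$ thus vanish, and (ii) follows.

In setting (b), $z_i$ and $z_\circ$ are unchanged. The two new constraints are

$$z_{\mathsf B}\ge z_{\mathsf A},\qquad \Gamma'z_{\mathsf A}\ge(\Gamma'-1)z_{\mathsf B}+\tfrac13z_M+\tfrac23z_\circ.$$

Their least solution is

$$z_{\mathsf A}=z_{\mathsf B}=\tfrac13z_M+\tfrac23z_\circ=\tfrac23+\tfrac13\alpha\gamma(G-\beta\zeta)\in[0,1].$$

The monetary loss is $2\Gamma'z_{\mathsf A}+\alpha\sum_ip_ig_i+p_\circ z_\circ$. The last two terms are convex and do not depend on $\Gamma'$. A sufficiently large $\Gamma'$ of polynomial size therefore gives (i), and (ii) holds as before. ∎

**Proof of Theorem 2.** Membership is Proposition 1. For hardness with $r=3$, construct either network and take $u^0=\omega_0$. By Proposition 5 and Lemma 4, a solution $u$ of LOCAL or ASCENT has $\|\xi(u)-3v\|\le1/4$ for a terminal point $v$. An error of $\tau$ in $u$ changes $\xi$ by at most 1, so rounding $\xi/3$ still recovers $v$. By Lemma 2, $v$ gives a locally optimal cut.

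For $r>3$, append zero columns to $Q$. The pieces then depend only on the first three coordinates, so every solution projects to a solution of the three-factor instance. ∎

## References

Ahmadi, A. A., J. Zhang. 2022. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* **195** 783–792.

Amos, B., L. Xu, J. Z. Kolter. 2017. Input convex neural networks. *Proc. ICML* 146–155.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** 193–205.

Calafiore, G. C., M. Della Rossa, A. Proskurnikov. 2026. Worst-case contagion in financial networks: MILP clearing and robust loss analysis. arXiv:2611.10607.

Chiu, A., G. Davida, B. Litow. 2001. Division in logspace-uniform NC¹. *RAIRO Theor. Inform. Appl.* **35** 259–275.

*The computational landscape of constrained cubic regularization and quadratic programming.* 2026. arXiv:2612.28880.

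Eisenberg, L., T. Noe. 2001. Systemic risk in financial systems. *Manag. Sci.* **47** 236–249.

Fearnley, J., P. W. Goldberg, A. Hollender, R. Savani. 2022. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* **70**(1). arXiv:2011.01929.

Fearnley, J., P. W. Goldberg, A. Hollender, R. Savani. 2024. The complexity of computing KKT solutions of quadratic programs. *Proc. STOC.* arXiv:2311.13738.

Hemenway, B., S. Khanna. 2016. Sensitivity and computational complexity in financial networks. *Algorithmic Finance* **5** 95–110.

Hesse, W., E. Allender, D. A. M. Barrington. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* **65** 695–716.

Hubáček, P., E. Yogev. 2017. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *Proc. SODA* 1352–1371.

Johnson, D. S., C. H. Papadimitriou, M. Yannakakis. 1988. How easy is local search? *J. Comput. Syst. Sci.* **37** 79–100.

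Kontogiannis, A., I. Panageas, V. Pollatos. 2026. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

Luo, H., X. Ding, J. Peng, R. Jiang, D. Li. 2021. Complexity results and effective algorithms for worst-case linear optimization under uncertainties. *INFORMS J. Comput.* **33** 180–197. (Statement numbers refer to the submitted manuscript.)

Papp, P. A., R. Wattenhofer. 2021. Debt swapping for risk mitigation in financial networks. arXiv:2107.05359.

Schäffer, A. A., M. Yannakakis. 1991. Simple local search problems that are hard to solve. *SIAM J. Comput.* **20** 56–87.
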